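\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title{An instance-optimal variant of the Hutch++ algorithm\\ for trace estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many matrix-vector products are needed to approximate the trace of a given symmetric matrix within a tolerance $\varepsilon$ and with failure probability $\delta$. Known optimality results for trace estimation refer to a worst-case matrix. We give an explicit function of the eigenvalues, $\varepsilon$ and $\delta$, together with a variant of Hutch++ that needs no information about the matrix, certifies its output, and has expected cost bounded by a constant times this function. For every matrix, every $\varepsilon$ and every $\delta\le 1/10$, no algorithm with the same guarantee is better by more than an absolute constant throughout a relative neighborhood of that matrix. This holds even if the algorithm is designed for that neighborhood. For matrices of sufficiently large stable rank we remove the neighborhood and find the optimal leading constant. In this regime, an algorithm that is told the exact eigenvalues and merely has to confirm their sum saves asymptotically nothing.
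\end{abstract}

\section{Introduction}

Log-determinants, triangle counts and partition functions are traces of large symmetric matrices $\bm A\in\R^{n\times n}$ whose entries are not available. What is available is the map $\bm x\mapsto\bm{Ax}$, and the cost of a method is the number of times it evaluates this map. The classical method~\cite{girard,hutchinson} is the average
\[
 \tr_M(\bm A):=\frac1M\sum_{i=1}^M\bm x_i^T\bm A\bm x_i
\]
over independent random vectors, which we take to be standard Gaussian. By~\cite[Theorem 1]{ck},
\begin{equation}\label{eq:tail}
 \Prob\big(|\tr_M(\bm A)-\tr(\bm A)|\ge\varepsilon\big)\le 2\exp\Big(-\frac{M\varepsilon^2}{4\|\bm A\|_F^2+4\varepsilon\|\bm A\|_2}\Big).
\end{equation}
Hutch++~\cite{hpp} computes the trace exactly on an approximate dominant subspace and samples only the remainder. Its error, like that of XTrace~\cite{xtrace}, is bounded in terms of the trailing singular values of $\bm A$.

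Persson, Cortinovis and Kressner~\cite{pck} pointed out that a user prescribes $\varepsilon$ and $\delta$, and wants to pay only for what the matrix at hand requires. Their algorithm A-Hutch++ selects the dimension $k$ of the subspace by searching for a minimum of
\begin{equation}\label{eq:pck}
 2k+4\varepsilon^{-2}\log(2/\delta)\,\|\bm A^{(k)}_{\rm rest}\|_F^2,
\end{equation}
where $\bm A^{(k)}_{\rm rest}$ is the remainder. They also show that the constant $4$ is asymptotically tight for the estimator $\tr_M$. Their search for the minimum is heuristic. More importantly, \eqref{eq:pck} only compares Hutch++ with itself. A different method, based on long Krylov sequences for example, might be far cheaper for some spectra.

The known lower bounds do not exclude this. Those in~\cite{jpwz,hpp,wwz,wzz} construct hard inputs for a worst-case guarantee. The closest to our work is due to Woodruff, Zhang and Zhang~\cite{wzz}, who use a Gaussian random matrix to show that an error of $\varepsilon$ times the Schatten $p$-norm, $1\le p\le2$, requires $\Omega((\sqrt{\log(1/\delta)}/\varepsilon)^p)$ adaptive products for small $\varepsilon$. Recent lower bounds for spectral sums and densities~\cite{dem,mmsuw} also rely on specially constructed spectra. Instance-wise bounds have been obtained for a different problem, sparse approximation~\cite{mr}.

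\subsection{Contributions}

We call an algorithm \emph{reliable} if, for every symmetric $n\times n$ input, it returns the trace within $\varepsilon$ with probability at least $1-\delta$. It may choose its vectors and its stopping time adaptively and at random. Let $L:=\log(3/\delta)$. For a shift $\mu\in\R$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bm A-\mu\bm I$, continued by zeros, and let $\tau_k^2:=\sum_{i>k}\sigma_i^2$. We define
\begin{equation}\label{eq:m}
 m_\mu(\bm A):=\min_{k\ge0}\Big\{k+1+\frac{L\tau_k^2}{\varepsilon^2}+\frac{L}{\log(2+\varepsilon/\sigma_{k+1})}\Big\},
\end{equation}
where the last term is zero if $\sigma_{k+1}=0$. Without that term, and with $\mu=0$, this is~\eqref{eq:pck} for exact singular vectors, up to constants. The last term is the price of excluding a large eigenvalue that has gone unnoticed. Our results show that~\eqref{eq:m} is the complexity of trace estimation at $\bm A$.

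First, we construct a reliable algorithm, C-Hutch++, whose expected cost is $O(\inf_\mu m_\mu(\bm A))$ for every $\bm A$ (Theorem~\ref{thm:upper}).

Second, for every $\bm A$ and $\mu$, every reliable algorithm has expected cost $\Omega(m_\mu(\bm A))$ on some matrix in the neighborhood
\[
 \mathcal N_{\mu,\eta}(\bm A):=\big\{\bm A':\ -\eta|\bm A-\mu\bm I|\preceq\bm A'-\bm A\preceq\eta|\bm A-\mu\bm I|\big\},
\]
where $\eta>0$ is any fixed number (Theorem~\ref{thm:local}). The two bounds match for all $n,\bm A,\varepsilon,\delta$, without logarithmic factors or additive terms (Corollary~\ref{cor:main}). Some variation of the input is necessary in such a statement, because an algorithm that stores $\bm A$ recognizes it from a single random product.

Third, we keep the eigenvalues fixed and vary only the eigenvectors. For every spectrum whose bulk has sufficiently large stable rank, the constant $4$ in~\eqref{eq:pck} is optimal among \emph{all} reliable algorithms as $\delta\to0$ (Theorem~\ref{thm:sharp}). C-Hutch++ attains it when sampling dominates the cost. For spectra with geometrically growing multiplicities we obtain the order~\eqref{eq:m} for every tolerance, up to an additive $O(L)$ (Theorem~\ref{thm:mult}). We do not know whether the latter bound holds for every fixed spectrum.

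\subsection{Notation}

Throughout, $\varepsilon>0$ and $0<\delta\le1/10$, which implies
\begin{equation}\label{eq:L}
 \log(1/(4\delta))\ge L/4.
\end{equation}
Algorithms are measurable and use exact arithmetic. We write $\cost(\mathcal T,\bm A)$ for the expected number of products used by the algorithm $\mathcal T$ on the input $\bm A$. The symbol $\preceq$ denotes the semidefinite order and $|\bm B|:=(\bm B^2)^{1/2}$. The letter $c$ denotes a positive absolute constant that may change between occurrences. We have not optimized these constants.

\section{A certified variant of Hutch++}

\subsection{Derivation of C-Hutch++}

As in the prototype algorithm of~\cite{pck}, we bound the size of a remainder $\bm B$ and then choose the number of samples from~\eqref{eq:tail}. We add a shift and an estimate of $\|\bm B^2\|_F$, and we replace the search for a minimum of~\eqref{eq:pck} by a doubling rule.

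\subsubsection{Bounding the norms of the remainder}

The following bounds remain useful when the number $r$ of vectors is much smaller than $L$.

\begin{lemma}\label{lem:cert}
Let $\bm B$ be symmetric, let $\bm\Psi\in\R^{n\times r}$ be standard Gaussian, and set
\begin{equation}\label{eq:FH}
 H:=\frac{e^{3+2L/r}}{r}\|\bm B^2\bm\Psi\|_F^2,\qquad F:=\frac1r\|\bm B\bm\Psi\|_F^2+2\sqrt{(1+L/r)H}.
\end{equation}
Then $H^{1/4}\ge\|\bm B\|_2$ and $F\ge\|\bm B\|_F^2$ with probability at least $1-2e^{-L-r}$.
\end{lemma}
\begin{proof}
Assume $\bm B\ne\bm0$. We have $\|\bm B^2\bm\Psi\|_F^2/\|\bm B^2\|_F^2=\sum_jw_jZ_j$ with independent $Z_j\sim\chi^2_r$ and weights $w_j\ge0$ that sum to one. Markov's inequality for $\exp(-\sum_j w_jZ_j/(2\alpha))$ gives
\[
 \Prob\Big(\sum_jw_jZ_j\le\alpha r\Big)\le e^{r/2}\prod_j(1+w_j/\alpha)^{-r/2}\le(e\alpha)^{r/2}.
\]
With $\alpha=e^{-3-2L/r}$, we obtain $H\ge\|\bm B^2\|_F^2\ge\|\bm B\|_2^4$ except with probability $e^{-L-r}$. By the lower tail bound in~\cite[Lemma 1]{lm},
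\[
 \Prob\Big(\tfrac1r\|\bm B\bm\Psi\|_F^2\le\|\bm B\|_F^2-2\sqrt{x/r}\,\|\bm B^2\|_F\Big)\le e^{-x}.
\]
Take $x=L+r$ and combine the two events.
\end{proof}

\subsubsection{Reducing the remainder}

A block Krylov space does not change when the matrix is shifted. One deflation step therefore serves all $\mu$ at once.

\begin{lemma}\label{lem:rest}
Let $r$ be even, $n>4r$, and let $\bm\Omega\in\R^{n\times r}$ be standard Gaussian. Let $\bm P$ be the orthogonal projector onto $\range[\bm\Omega\ \bm{A\Omega}\ \bm A^2\bm\Omega]^\perp$, let $\bm x$ be a uniformly random unit vector in $\range(\bm P)$, and set $\bm B=\bm P(\bm A-(\bm x^T\bm{Ax})\bm I)\bm P$. Then, for every $\mu$ and every $k$ with $r\ge4(k+1)$,
\[
 \E\|\bm B\|_F^2\le\Big(1+\frac{4(k+1)}r\Big)\tau_k^2,\qquad \E\|\bm B^2\|_F^2\le32\,\sigma_{r/2}^2\tau_k^2.
\]
\end{lemma}
\begin{proof}
By the proof of~\cite[Theorem 10.5]{hmt}, for any fixed matrix $\bm C$ with $\bm{PC\Omega}=\bm0$ and any $j\le r-2$,
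\[
 \E\|\bm{PC}\|_F^2\le\Big(1+\frac{j}{r-j-1}\Big)\sum_{i>j}\sigma_i(\bm C)^2.
\]
We apply this to $\bm A-\mu\bm I$ with $j=k$ and to $(\bm A-\mu\bm I)^2$ with $j=r/2-1$. The matrix $\bm B_0:=\bm P(\bm A-\mu\bm I)\bm P$ satisfies $\bm0\preceq\bm B_0^2\preceq\bm P(\bm A-\mu\bm I)^2\bm P$. Hence
\[
 \E\|\bm B_0\|_F^2\le(1+2k/r)\tau_k^2,\qquad\E\|\bm B_0^2\|_F^2\le2\sigma_{r/2}^2\tau_k^2.
\]
Now condition on $\bm P$ and let $n':=\tr(\bm P)>r$. The matrix $\bm B_1:=\bm B_0-\tr(\bm B_0)\bm P/n'$ has trace zero and $\bm B=\bm B_1-(\bm x^T\bm B_1\bm x)\bm P$. Thus
\[
 \E_{\bm x}\|\bm B\|_F^2=\|\bm B_1\|_F^2+n'\,\E_{\bm x}(\bm x^T\bm B_1\bm x)^2=\Big(1+\frac2{n'+2}\Big)\|\bm B_1\|_F^2\le\Big(1+\frac2r\Big)\|\bm B_0\|_F^2.
\]
We also have $\bm B=\bm B_0-(\bm x^T\bm B_0\bm x)\bm P$ and $(\bm x^T\bm B_0\bm x)^4\le\bm x^T\bm B_0^4\bm x$. The triangle inequality in the Schatten $4$-norm gives
\[
 \E_{\bm x}\tr(\bm B^4)\le8\big(\tr(\bm B_0^4)+n'\,\E_{\bm x}\bm x^T\bm B_0^4\bm x\big)=16\tr(\bm B_0^4).
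\]
Both claims follow by averaging over $\bm P$.
\end{proof}

Algorithm~\ref{alg} doubles $r$ until the certified number of samples is at most a fixed multiple of the work already done.

\begin{algorithm}[ht]
\caption{C-Hutch++}\label{alg}
\textbf{input:} Symmetric $\bm A\in\R^{n\times n}$. Tolerance $\varepsilon$. Failure probability $\delta$. Parameter $\ell\in(0,1]$.\\
\textbf{output:} An approximation to $\tr(\bm A)$.
\begin{algorithmic}[1]
\For{$r=4,8,16,\ldots$}
 \State \textbf{if} $n\le4r$ \textbf{then return} $\sum_{i=1}^n\bm e_i^T\bm A\bm e_i$.
 \State Draw new standard Gaussian matrices $\bm\Omega,\bm\Psi\in\R^{n\times r}$.
 \State Compute an orthonormal basis $\bm Q$ of $\range[\bm\Omega\ \bm{A\Omega}\ \bm A^2\bm\Omega]$. Let $\bm P=\bm I-\bm{QQ}^T$.
 \State Draw a uniform unit vector $\bm x\in\range(\bm P)$. Let $\hat\mu=\bm x^T\bm{Ax}$ and $\bm B=\bm P(\bm A-\hat\mu\bm I)\bm P$.
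 \State Compute $F,H$ from~\eqref{eq:FH} and $M=\lfloor4L(F/\varepsilon^2+H^{1/4}/\varepsilon)\rfloor+1$.
 \State \textbf{if} $M\le r/\ell$ \textbf{then return} $\tr(\bm Q^T\bm{AQ})+\hat\mu\tr(\bm P)+\tr_M(\bm B)$, using new samples.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of C-Hutch++}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is reliable. For every $\bm A$, $\mu$ and $k\ge0$, its expected cost is at most
\[
 (1+c\ell)\frac{4L\tau_k^2}{\varepsilon^2}+\frac{c}{\ell^5}\Big(k+1+\frac{L}{\log(2+\varepsilon/\sigma_{k+1})}\Big).
\]
In particular, for $\ell=1$ it is at most $c\,m_\mu(\bm A)$ for every $\mu$.
\end{theorem}
\begin{proof}
The probability that the bounds of Lemma~\ref{lem:cert} fail in some round is at most $2e^{-L}\sum_{r\ge4}e^{-r}\le e^{-L}$. If they hold, \eqref{eq:tail} shows that the error exceeds $\varepsilon$ with probability at most $2e^{-L}$. Since $3e^{-L}=\delta$, the algorithm is reliable.

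To bound the cost, rescale so that $\varepsilon=1$. Write
\[
 \sigma:=\sigma_{k+1},\qquad W:=L\tau_k^2,\qquad b:=k+1+L/\log(2+1/\sigma).
\]
Consider a round with $n>4r$ and $r\ge Kb$, where $K\ge4$ is chosen below. Put $u:=L/r$ and $X:=L(1+u)\sqrt H$. Lemma~\ref{lem:rest} and $1+u\le e^u$ give $\E X\le26\,Le^{2u}\sigma_{r/2}\tau_k$, which vanishes if $\sigma=0$.

If $0<\sigma\le1$, then $u\le\log(3/\sigma)/K$ and $e^{2u}\le\sqrt{3/\sigma}$. Therefore
\[
 Le^{2u}\sigma_{r/2}\tau_k\le\sqrt{Wru}\,e^{2u}\sigma\le\sqrt{Wr}\,\sqrt{3\sigma\log(3/\sigma)/K}\le(W+r)/\sqrt K.
\]
If $\sigma>1$, then $e^{2u}\le\sqrt3$. As $\sigma_{r/2}^2\le\tau_k^2/(r/2-k)\le4\tau_k^2/r$, the left-hand side is at most $4W/\sqrt K$. In all cases $\E X\le104(W+r)/\sqrt K$.

Because $LH^{1/4}\le\sqrt{rX}$, we have
\[
 M\le1+\frac{4L}r\|\bm{B\Psi}\|_F^2+8X+4\sqrt{rX}.
\]
Using Lemma~\ref{lem:rest} once more, $\E M\le4W+cK^{-1/4}(W+r)$. We choose $K=c\,\ell^{-4}$ so large that
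\begin{equation}\label{eq:EM}
 \E M\le4W+\ell(W+r)/8\qquad\text{whenever }r\ge Kb.
\end{equation}

Let $r_1:=\max\{Kb,40\ell W\}$. By~\eqref{eq:EM} and Markov's inequality, a round with $r\ge r_1$ fails to terminate with probability at most $1/4$. The rounds are independent, so the final value $r_{\rm fin}$ of $r$ satisfies $\E r_{\rm fin}\le2r_1\sum_{j\ge0}2^j4^{-j}=4r_1$.

A round uses at most $4r+1$ products, and forming $\bm{AQ}$ at the end takes $r$ more. The total is at most $11r_{\rm fin}+M_{\rm fin}$, where $M_{\rm fin}$ is the final sample size (zero if the algorithm ends in line 2). Conditioning on $M\le r/\ell$ does not increase the mean of $M$. Hence $\E[M_{\rm fin}\mid r_{\rm fin}=r]$ is bounded by~\eqref{eq:EM} if $r\ge Kb$, and by $Kb/\ell$ otherwise. Altogether the expected cost is at most
\[
 45(Kb+40\ell W)+Kb/\ell+4W+\ell W/8.\qedhere
\]
\end{proof}

\section{Optimality near every matrix}

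\begin{theorem}\label{thm:local}
For every symmetric $\bm A$, every $\mu\in\R$, every $\eta\in(0,1]$ and every reliable algorithm $\mathcal T$,
\[
 \sup_{\bm A'\in\mathcal N_{\mu,\eta}(\bm A)}\cost(\mathcal T,\bm A')\ge c\,\eta^2\,m_\mu(\bm A).
\]
\end{theorem}

The proof perturbs $\bm A$ by a Gaussian block on each dyadic range of indices, and then changes the part of each block that the algorithm has not seen. That the unseen part of a Gaussian matrix remains Gaussian is the basis of the lower bounds in~\cite{ser,wzz}. We use this fact in the following form.

\begin{lemma}\label{lem:shift}
Let $G$ be a standard Gaussian element of a Euclidean space and let $\xi$ be independent of $G$. Let $\Pi_1,\ldots,\Pi_m=\Pi$ be orthogonal projectors with increasing ranges, where $\Pi_t$ is a function of $\xi,\Pi_1G,\ldots,\Pi_{t-1}G$. For a fixed element $D$ set $\Lambda_D:=\exp(\langle\Pi D,G\rangle-\frac12\|\Pi D\|^2)$. Then, for every bounded measurable $\phi$,
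\[
 \E\phi(\xi,G+D)=\E\big[\Lambda_D\,\phi(\xi,G+(I-\Pi)D)\big].
\]
\end{lemma}
\begin{proof}
By induction on $t$, the conditional law of $(I-\Pi_t)G$ given $\xi,\Pi_1G,\ldots,\Pi_tG$ is standard Gaussian on $\range(I-\Pi_t)$. The left-hand side equals $\E[e^{\langle D,G\rangle-\|D\|^2/2}\phi(\xi,G)]$. The exponential is the product of $\Lambda_D$ and the corresponding factor for $I-\Pi$. Given $\xi$ and all observations, the first factor is constant and the second shifts $(I-\Pi)G$ by $(I-\Pi)D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\bar m$ be the supremum, which we may assume to be finite. An output produced without any product is wrong for at least one of two matrices whose traces differ by $3\varepsilon$. So $\mathcal T$ uses no product with probability at most $2\delta$, and $\bar m\ge4/5$. Set $m:=\lceil4\bar m\rceil$, so that $4\le m\le6\bar m$. We show that the expression in~\eqref{eq:m} is at most $cm/\eta^2$ for $k=2m$. This is clear if $\sigma_{2m}=0$, so assume $\sigma_{2m}>0$.

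\emph{The random input.} Work in a basis in which $|\bm A-\mu\bm I|=\diag(\sigma_i)$. Split the indices into consecutive blocks of sizes $N_j=2^jm$, $j\ge1$. Let $e_j$ be the last index of block $j$, and keep the blocks with $\sigma_{e_j}>0$. With $s_j:=\eta\sigma_{e_j}/5$ and $V:=\sum_jN_js_j^2$, we have
\begin{equation}\label{eq:V}
 \tau_{2m}^2\le\sum_jN_{j+1}\sigma_{e_j}^2=50V/\eta^2.
\end{equation}
Equip the tuples of symmetric $N_j\times N_j$ matrices with the inner product $\sum_j\frac{N_j}2\tr(\bm X_j\bm Y_j)$. Let $G=(\bm G_j)$ be standard Gaussian in this space and define
\[
 \bm A(G):=\bm A+\diag(s_1\bm G_1,s_2\bm G_2,\ldots,\bm0).
\]
In this normalization $\Prob(\|\bm G_j\|_2>2+t)\le2e^{-N_jt^2/4}$; see~\cite[Theorem II.11]{ds}. With probability at least $0.99$ we thus have $\|\bm G_j\|_2\le4$ for all $j$, which implies $\bm A(G)\in\mathcal N_{\mu,\eta}(\bm A)$. Let $\mathcal G$ be the event that these norm bounds hold and that $\mathcal T$ answers correctly on $\bm A(G)$ after at most $m$ products. Then $\Prob(\mathcal G)\ge0.99\,(1-1/4-\delta)>1/2$.

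Stop or pad $\mathcal T$ so that it makes exactly $m$ queries. At each query, extend an orthonormal system $\bm Q_j$ in every block by one vector, so that its span contains the $j$th block of the query, and reveal $\bm G_j\bm Q_j$. This determines the response. With $\bm P_j:=\bm I-\bm Q_j\bm Q_j^T$, the revealed information is the orthogonal projection $\Pi G=(\bm G_j-\bm P_j\bm G_j\bm P_j)_j$. For any $D$, the inputs $\bm A(G)$ and $\bm A(G+(I-\Pi)D)$ give the same $m$ responses. Apply Lemma~\ref{lem:shift}, with $\xi$ the random seed of $\mathcal T$ and $\phi$ the indicator of a wrong answer. Reliability gives
\begin{equation}\label{eq:key}
 \delta\ge\E\Big[\Lambda_D\,\bm1_{\mathcal G}\,\bm1\big\{\tr\bm A(G+(I-\Pi)D)>\tr\bm A(G)+2\varepsilon\big\}\Big].
\end{equation}

\emph{The sampling term.} Take $D=(t_j\bm I)_j$ with $t_j=5\varepsilon s_j/V$. Then $(I-\Pi)D=(t_j\bm P_j)_j$ raises the trace by $\sum_js_jt_j(N_j-m)\ge5\varepsilon/2$. Moreover, $\|\Pi D\|^2=25m\varepsilon^2/(2V)$ is deterministic. Since $\Lambda_D^{-1}=\Lambda_{-D}e^{\|\Pi D\|^2}$ and $\E\Lambda_{-D}=1$, the Cauchy--Schwarz inequality and~\eqref{eq:key} yield
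\[
 1/4\le\Prob(\mathcal G)^2\le\E[\Lambda_D\bm1_{\mathcal G}]\,\E\Lambda_D^{-1}\le\delta e^{\|\Pi D\|^2}.
\]
By~\eqref{eq:L}, $\|\Pi D\|^2\ge L/4$. Together with~\eqref{eq:V} this gives $L\tau_{2m}^2/\varepsilon^2\le2500\,m/\eta^2$.

\emph{The last term.} Take $D=(\theta\bm{uu}^T,\bm0,\ldots)$, where $\theta:=2+3\varepsilon/s_1$ and $\bm u\in\R^{2m}$ is a unit vector. Suppose that $a:=\|\bm Q_1^T\bm u\|_2\le1/\theta$. Then the trace rises by $s_1\theta(1-a^2)>2\varepsilon$. The matrix $\bm{uu}^T-\bm P_1\bm{uu}^T\bm P_1$ has nuclear norm at most $2a$ and squared Frobenius norm at most $2a^2$. On $\mathcal G$ we therefore have
\[
 \log\Lambda_D\ge-8m\theta a-m\theta^2a^2\ge-9m.
\]
Now average~\eqref{eq:key} over a uniformly random $\bm u$, independent of $(\xi,G)$. Then $a^2$ is independent of $(\xi,G)$ and has the $\mathrm{Beta}(m/2,m/2)$ distribution, which is stochastically smaller than $\mathrm{Beta}(m/2,1)$. So $\Prob(a\le1/\theta)\ge\theta^{-m}$, and $\delta\ge\frac12e^{-9m}\theta^{-m}$. By~\eqref{eq:L},
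\[
 L\le4m(9+\log\theta)\le c\,\eta^{-1}m\log(2+\varepsilon/\sigma_{2m+1}).\qedhere
\]
\end{proof}

Combining the two bounds gives our main result.

\begin{corollary}\label{cor:main}
Let $\mathcal T_*$ be Algorithm~\ref{alg} with $\ell=1$. There are absolute constants $c_1,c_2>0$ such that, for all $n,\bm A,\mu,\varepsilon,\delta$ and $\mathcal N=\mathcal N_{\mu,1/2}(\bm A)$,
\[
 c_1m_\mu(\bm A)\le\inf_{\mathcal T\ \rm reliable}\ \sup_{\bm A'\in\mathcal N}\cost(\mathcal T,\bm A')\le\sup_{\bm A'\in\mathcal N}\cost(\mathcal T_*,\bm A')\le c_2m_\mu(\bm A).
\]
\end{corollary}
\begin{proof}
The functions $x\mapsto x\pm|x|/2$ are increasing. By Weyl's monotonicity theorem, the singular values of $\bm A'-\mu\bm I$ are at most $\frac32\sigma_i$ for $\bm A'\in\mathcal N$. Hence $m_\mu(\bm A')\le\frac94m_\mu(\bm A)$, and Theorems~\ref{thm:upper} and~\ref{thm:local} apply.
\end{proof}

For fixed $\delta$, the quantity $m_\mu(\bm A)$ is of order $1+\sum_i\min\{1,\sigma_i^2/\varepsilon^2\}$. For the synthetic matrices of~\cite{pck}, with $\mu=0$, small $\varepsilon$ and large $n$, the optimal cost is thus of order $\varepsilon^{-1/p}$ if $\sigma_i=i^{-p}$ with $p>1/2$. It is of order $s\log(1/\varepsilon)$ if $\sigma_i=e^{-i/s}$ with $s\ge1$.

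\begin{remark}
Both modifications in the proof of Theorem~\ref{thm:local} add a positive semidefinite matrix. If $\bm A\succeq\bm0$ and $\mu=0$, the theorem therefore covers algorithms that are reliable only on positive semidefinite inputs.

Even the promise that the input lies in $\mathcal N_{\mu,\eta}(\bm A)$ helps little. Run the argument for the sampling term with $m=\lceil4\bar m+\sqrt L\rceil+3$, and let $\phi$ count only errors inside the neighborhood. If $\|\Pi D\|^2<L/4$, then all $t_j\le1$, so on $\mathcal G$ the modified matrix satisfies the promise. The argument then gives $\|\Pi D\|^2\ge L/4$, a contradiction. Hence $\min_k\{k+L\tau_k^2/\varepsilon^2\}\le c\eta^{-2}(\bar m+\sqrt L)$.
\end{remark}

\section{Optimality at a fixed spectrum}

We now let the algorithm depend on the exact eigenvalues $\lambda=(\lambda_1,\ldots,\lambda_n)$ of $\bm A$, while it remains reliable on other inputs. Its cost is measured by
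\[
 \overline{\cost}(\mathcal T,\bm A):=\E_{\bm U}\cost(\mathcal T,\bm U^T\bm{AU}),
\]
where $\bm U$ is a Haar distributed orthogonal matrix. For a set $S$ of indices, let $\mu_S$ be the mean of $(\lambda_i)_{i\in S}$ and put
\[
 V_S:=\sum_{i\in S}(\lambda_i-\mu_S)^2,\qquad\sigma_S:=\max_{i\in S}|\lambda_i-\mu_S|,\qquad\rho_S:=V_S/\sigma_S^2.
\]
Thus $\rho_S$ is the stable rank of the centered part of $\bm A$ selected by $S$.

\subsection{Tight constants}

\begin{theorem}\label{thm:sharp}
For every $\ell\in(0,1)$ there is $C_\ell$ with the following property. Let $\bm A$ be symmetric, let $S$ be a set of indices, and set $M:=4LV_S/\varepsilon^2$. If $L\ge C_\ell$, $M\ge C_\ell$ and $\rho_S\ge C_\ell LM^7$, then every reliable algorithm satisfies
\[
 \overline{\cost}(\mathcal T,\bm A)\ge(1-\ell)M.
\]
\end{theorem}

Theorem~\ref{thm:upper} with $\mu=\mu_S$ and $k=n-|S|$ gives a matching upper bound. Consider any sequence of problems with $\delta\to0$, $\rho_S/(LM^7)\to\infty$ and $n-|S|+L=o(M)$. The optimal cost is then $(1+o(1))M$, and C-Hutch++ attains it when $\ell\to0$ slowly. Nothing is assumed about the spacing or the multiplicities of the eigenvalues.

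The proof requires two lemmas. The first is a form of the block Krylov reduction of~\cite{chewi}. For $x\in\R$ and a unit vector $\bm\omega\in\R^m$, let
\[
 z(x,\bm\omega):=(x^p\bm{\omega\omega}^T)_{p=0}^{2m},\qquad Y_\lambda:=\sum_{i=1}^nX_i\,z(\lambda_i,\bm\omega_i).
\]
Here $X_i\sim\chi_m^2$, the $\bm\omega_i$ are uniform unit vectors, and all are independent. The values of $z$ lie in a space of dimension at most $3m^3$.

\begin{lemma}\label{lem:krylov}
Let $n>2m$. The first $m$ queries and responses of an algorithm on $\bm U^T\bm{AU}$, jointly with its seed, can be simulated from $Y_\lambda$ and independent randomness, by a rule that does not depend on $\lambda$.
\end{lemma}
\begin{proof}
For a standard Gaussian $\bm G=[\bm g_1\ \cdots\ \bm g_m]$, the tuple $(\bm G^T\bm A^p\bm G)_{p=0}^{2m}$ is distributed as $Y_\lambda$. We generate $\bm U$ only as needed. At each stage it is known as an isometry between two subspaces $\mathcal V$ and $\mathcal W$, and it is conditionally Haar distributed between their complements.

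If query $t$, say $\bm x$, has a component orthogonal to $\mathcal V$, map its direction to the normalized projection of $\bm g_t$ onto $\mathcal W^\perp$ and enlarge both spaces. If $\bm{AUx}$ then has a component orthogonal to $\mathcal W$, choose the preimage of its direction uniformly in $\mathcal V^\perp$ and enlarge them again. This produces the correct distribution. Every vector in $\mathcal W$ is a known combination of the $\bm A^p\bm g_j$ with $p\le m$. All coefficients, and the responses $\bm U^T\bm{AUx}$, can be computed from inner products of these vectors and the independent random choices.
\end{proof}

A Krylov method may detect any eigenvalue that is moved to a new position. We therefore change the trace by replacing some eigenvalues with copies of others. The next lemma shows that this looks like a slight rescaling of the $X_i$.

\begin{lemma}\label{lem:move}
Let $m\ge5$, $V_S>0$, $\Delta\ne0$ and $\gamma\in(0,1/16]$. Suppose that $\theta:=|\Delta|\sigma_S/V_S\le\gamma/3$, and put $\kappa:=m\Delta^2/(4(1-\gamma)V_S)$. There is a random $\lambda'\in\{\lambda_1,\ldots,\lambda_n\}^n$, independent of the $X_i$ and $\bm\omega_i$, such that
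\begin{equation}\label{eq:trace}
 \Prob\Big(\frac1\Delta\sum_i(\lambda_i'-\lambda_i)\le1-\frac\gamma2\Big)\le\frac\gamma2+\frac{32\sigma_S}{\gamma^2|\Delta|},
\end{equation}
and such that every measurable $\phi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:test}
 \E\phi(\lambda',Y_\lambda)\le e^{\gamma\kappa}\big(\E\phi(\lambda',Y_{\lambda'})\big)^{\gamma/(1+\gamma)}+40m^2\sqrt\theta/\gamma.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the new spectrum.} Let $t_i:=\Delta(\lambda_i-\mu_S)/V_S$ for $i\in S$ and $t_i:=0$ otherwise. Then
\[
 \sum_it_i=0,\qquad\sum_it_i\lambda_i=\Delta,\qquad\sum_it_i^2=\Delta^2/V_S,\qquad|t_i|\le\theta.
\]
Place each index independently in a reserve $R$ with probability $\beta:=\gamma^2/16$. Write $t^\pm$ for positive and negative parts. Set $p_{ij}:=t_i^-t_j^+/\sum_lt_l^+$ if $i,j\notin R$, and $p_{ij}:=0$ otherwise. Note that $\sum_j(p_{ij}+p_{ji})\le|t_i|$. Given $R$, and independently for each $i$, let $J_i=j\neq i$ with probability $p_{ij}$ and let $J_i=i$ otherwise. Define $\lambda_i':=\lambda_{J_i}$.

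Every change $\lambda_i'-\lambda_i$ has the sign of $\Delta$ and size at most $2\sigma_S$. Let $\Delta_R$ be the conditional mean of their sum given $R$. It equals $\Delta$ if $R$ is empty, so $0\le\Delta_R/\Delta\le1$ and $\E(1-\Delta_R/\Delta)\le2\beta$. The conditional variance is at most $2\sigma_S|\Delta|$. The inequalities of Markov and Chebyshev, each with relative deviation $\gamma/4$, give~\eqref{eq:trace}.

\emph{Step 2: the reserve represents most other terms.} Define
\[
 \|y\|_R:=\inf\Big\{\|\bm v\|_2:\ y=\sum_{i\in R}v_i\,z(\lambda_i,\bm\omega_i)\Big\}.
\]
This is a Euclidean norm on the span of the reserve and is infinite outside it. For $j\notin R$ let $q_j:=\E_{\bm\omega}\min\{1,\|z(\lambda_j,\bm\omega)\|_R^2\}$, with $\bm\omega$ a new uniform unit vector. We claim that
\begin{equation}\label{eq:lev}
 \E\sum_{j\notin R}q_j\le6m^3/\beta.
\end{equation}
We use the uniform sampling argument of~\cite{cohen}. The number $a_j:=\|z(\lambda_j,\bm\omega_j)\|^2_{R\setminus\{j\}}$ is independent of whether $j\in R$. For $j\in R$, the ratio $a_j/(1+a_j)$, read as $1$ if $a_j=\infty$, is the leverage score of $z(\lambda_j,\bm\omega_j)$ within the reserve. These scores sum to the rank, so $\beta\sum_j\E[a_j/(1+a_j)]\le3m^3$. Now~\eqref{eq:lev} follows from $\min\{1,a\}\le2a/(1+a)$.

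\emph{Step 3: compensating the changes.} Let $\pi_i:=\sum_jp_{ij}\le\theta$ and $\tilde t_i:=\sum_j(p_{ji}-p_{ij})$. Set $w_i:=1-\tilde t_i/(1-\pi_i)$ if $J_i=i$ and $\|z(\lambda_i,\bm\omega_i)\|_R\le1$, and set $w_i:=1$ otherwise. Define
\[
 \widetilde Y:=\sum_iw_iX_i\,z(\lambda_i',\bm\omega_i).
\]
We show that $\widetilde Y$ is close in distribution to $Y_\lambda$. Let $\bar z_j(\bm\omega)$ equal $z(\lambda_j,\bm\omega)$ if $\|z(\lambda_j,\bm\omega)\|_R\le1$, and zero otherwise. Put
\[
 Z:=\sum_{i\notin R}X_i\Big(\bar z_{J_i}(\bm\omega_i)-\bar z_i(\bm\omega_i)-\bm1\{J_i=i\}\frac{\tilde t_i}{1-\pi_i}\bar z_i(\bm\omega_i)\Big).
\]
Condition on $R$ and $(\bm\omega_i)_{i\in R}$. We have $\widetilde Y=Y_\lambda+Z$ unless truncation affects an index with $J_i\ne i$. This has probability at most $\sum_{i,j\notin R}p_{ij}(q_i+q_j)\le\theta\sum_{j\notin R}q_j$. The summands of $Z$ are independent, and
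\[
 \E Z=m\sum_{i,j}p_{ij}(\E\bar z_j-\E\bar z_i)-m\sum_i\tilde t_i\,\E\bar z_i=0.
\]
Consequently,
\[
 \E\|Z\|_R^2\le m(m+2)\Big(2\sum_{i,j\notin R}p_{ij}(q_i+q_j)+\sum_{i\notin R}\frac{\tilde t_i^{\,2}q_i}{1-\pi_i}\Big)\le3m(m+2)\,\theta\sum_{j\notin R}q_j.
\]

Next condition on everything except $(X_i)_{i\in R}$. This fixes $\lambda'$ and $Z$. Adding $Z$ to $Y_\lambda$ amounts to translating $(X_i)_{i\in R}$ by a vector $\bm v$ with $\|\bm v\|_2=\|Z\|_R$. The logarithmic derivative of the $\chi_m^2$ density has mean zero and variance $1/(2(m-4))$. Integrating along the translation and applying the Cauchy--Schwarz inequality bounds the change in total variation by $\|\bm v\|_2/\sqrt{8(m-4)}$. By~\eqref{eq:lev}, the total variation distance between $(\lambda',Y_\lambda)$ and $(\lambda',\widetilde Y)$ is thus at most
\[
 \min\Big\{1,\ 6\theta m^3/\beta+4\sqrt{\theta m^4/\beta}\Big\}\le10\sqrt{\theta m^4/\beta}=40m^2\sqrt\theta/\gamma.
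\]

\emph{Step 4: removing the weights.} The $w_i$ do not depend on the $X_i$. Given all other variables, let $\Lambda$ be the likelihood ratio of $(w_iX_i)_i$ with respect to $(X_i)_i$. Write $d_i:=w_i-1$, so that $|d_i|\le|t_i|/(1-\theta)$. A gamma integral gives
\[
 \log\E\Lambda^{1+\gamma}=-\frac m2\sum_i\big(\gamma\log(1+d_i)+\log(1-\gamma d_i)\big)\le\gamma(1+\gamma)\frac m4\sum_i\frac{d_i^2}{1-|d_i|}\le\gamma(1+\gamma)\kappa.
\]
Here we used $-\log(1+x)\le-x+x^2/(2(1-|x|))$ and $(1-\theta)(1-2\theta)\ge1-\gamma$. By H\"older's inequality,
\[
 \E\phi(\lambda',\widetilde Y)=\E[\Lambda\,\phi(\lambda',Y_{\lambda'})]\le e^{\gamma\kappa}\big(\E\phi(\lambda',Y_{\lambda'})\big)^{\gamma/(1+\gamma)}.
\]
Together with Step 3 this proves~\eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\gamma:=\ell/16$, $m:=\lfloor(1-8\gamma)M\rfloor$ and $\Delta:=(1+\gamma)\varepsilon$. The definitions give
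\[
 \frac{\sigma_S}\varepsilon=\sqrt{\frac{M}{4L\rho_S}}\le\frac1{\sqrt{C_\ell}},\qquad\theta m^4\le4\sqrt{\frac{LM^7}{\rho_S}}\le\frac4{\sqrt{C_\ell}}.
\]
For large $C_\ell$ both lemmas apply, since $n\ge\rho_S>2m$. Moreover,
\[
 (1+\gamma)\kappa\le\frac{(1-8\gamma)(1+\gamma)^3}{1-\gamma}L\le(1-3\gamma)L.
\]
Let $\psi(Y)$ be the probability that $\mathcal T$, simulated from $Y$ as in Lemma~\ref{lem:krylov}, stops within $m$ products with an output of at most $\tr(\bm A)$. Set
\[
 \phi(\lambda',Y):=\psi(Y)\,\bm1\Big\{\sum_i\lambda_i'>\tr(\bm A)+\varepsilon\Big\}.
\]
Reliability implies $\E\phi(\lambda',Y_{\lambda'})\le\delta=3e^{-L}$. As $(1-\gamma/2)\Delta\ge\varepsilon$, Lemma~\ref{lem:move} gives
\[
 \E\psi(Y_\lambda)\le\frac\gamma2+\frac{32\sigma_S}{\gamma^2\varepsilon}+3\exp\Big(-\frac{3\gamma^2L}{1+\gamma}\Big)+\frac{40m^2\sqrt\theta}\gamma.
\]
This is at most $\gamma$ for large $C_\ell$. The same argument with $-\Delta$ treats outputs of at least $\tr(\bm A)$. So $\mathcal T$ stops within $m$ products with probability at most $2\gamma$, and its expected cost is at least $(1-2\gamma)(m+1)\ge(1-\ell)M$.
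\end{proof}

\subsection{Growing multiplicities}

Theorem~\ref{thm:sharp} covers problems in which sampling dominates the cost. The next result also covers problems in which deflation dominates. Its proof is related to the comparison of Wishart matrices of nearby ranks in~\cite{sw}.

\begin{theorem}\label{thm:mult}
Suppose that the eigenvalues of $\bm A$ can be divided into groups of equal values $\nu_1,\nu_2,\ldots$ whose sizes satisfy $k_{j+1}\ge2k_j$. Then every reliable algorithm satisfies
\[
 \overline{\cost}(\mathcal T,\bm A)+L\ge c\inf_\mu m_\mu(\bm A).
\]
\end{theorem}
\begin{proof}
Let $m:=\lceil4\,\overline{\cost}(\mathcal T,\bm A)+L\rceil$. With probability above $1/2$, the algorithm answers correctly within $m$ products. Let $S$ consist of the groups with $k_j\ge64m$; below, $j$ ranges over these groups. Fewer than $128m$ eigenvalues lie outside $S$, and the last term of~\eqref{eq:m} is at most $2m$. It therefore suffices to show that $LV_S/\varepsilon^2<144m$, with $V_S=0$ if $S$ is empty. Assume the contrary.

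The numbers $h_j^*:=3\varepsilon k_j(\nu_j-\mu_S)/V_S$ satisfy $\sum_jh_j^*=0$ and $\sum_jh_j^*\nu_j=3\varepsilon$. Round them down, and then add one to those with the largest $\nu_j$ until the sum is zero again. The resulting integers satisfy $|h_j-h_j^*|\le1$ and $\sum_jh_j\nu_j\ge3\varepsilon$. Also,
\[
 \sum_j\frac{h_j^2}{k_j}\le\frac{18\varepsilon^2}{V_S}+\sum_j\frac2{k_j}\le\frac L{8m}+\frac1{16m}<\frac L{4m}.
\]
In particular $|h_j|\le k_j/4$. We compare the group sizes $k_j$ and $k_j+h_j$, with Haar distributed eigenvectors in both cases.

Reveal the subspaces of the groups outside $S$. At each query, take a unit vector $\bm q$ orthogonal to everything revealed so far, such that the query lies in the span of $\bm q$ and the revealed vectors. Reveal the projections of $\bm q$ onto the subspaces of all groups. After $t$ queries the unexplored decomposition is again Haar distributed, with dimensions $k_j-t$. The squared lengths of the next projections thus have the Dirichlet distribution with parameters $a_{jt}=(k_j-t)/2$. Given these lengths, the law of the directions is determined by invariance under orthogonal maps of the unexplored space that fix $\bm q$. It is the same for both sets of sizes.

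Let $P_0$ and $P_1$ be the laws of the data revealed in $m$ queries for the sizes $k_j$ and $k_j+h_j$. We use $(\log\Gamma)''(x)\le1/x+1/x^2$ and $a_{jt}-|h_j|/2\ge k_j/3$ to obtain
\[
 \int\Big(\frac{dP_0}{dP_1}\Big)^2dP_1=\prod_{t=0}^{m-1}\prod_j\frac{\Gamma(a_{jt}-h_j/2)\,\Gamma(a_{jt}+h_j/2)}{\Gamma(a_{jt})^2}\le\exp\Big(m\sum_j\frac{h_j^2}{k_j}\Big)<e^{L/4}.
\]
An answer that is correct under $P_0$ is wrong under $P_1$. The Cauchy--Schwarz inequality now gives $1/4<\delta e^{L/4}$, contradicting~\eqref{eq:L}.
\end{proof}

Such spectra reproduce any rate of decay. For $n=2^d-1$, replacing $\sigma_i$ by $\sigma_{2^j}$ for $2^j\le i<2^{j+1}$ changes $\sum_i\min\{1,L\sigma_i^2/\varepsilon^2\}$ by at most a factor of two.

\section{Conclusion}

The function that A-Hutch++ was designed to minimize limits all algorithms for trace estimation. Once a shift and a term for very small failure probabilities are included, it gives the optimal cost in a relative neighborhood of every symmetric matrix, up to absolute constants. C-Hutch++ attains this cost without prior information. When the stable rank is large and sampling dominates, it also attains the optimal leading constant at each individual spectrum. It remains open whether Theorem~\ref{thm:mult} holds without an assumption on the multiplicities, and whether the heuristic stopping rules of A-Hutch++ itself achieve similar bounds.

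\end{document}
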